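# Direction Finding in Angular Sectors: Uncorrelated Interference Only Shortens a Large Uniform Array

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how much information about sources in an angular sector survives interference from outside it. We consider a uniform linear array of $N$ sensors and uncorrelated interferers, of any number and power, at spatial frequencies at least $\delta$ from the look direction. We prove that near that direction the whitened steering vectors have the inner products of a shorter, interference-free array, up to $O(N(N\delta)^{-1/3})$. When $N\delta/\log N\to\infty$, we find the worst-case length of this array for a given interference power. In that regime a fixed bank of Discrete Prolate Spheroidal Sequences is asymptotically minimax among all procedures, for source clusters with bounded size, width in beamwidths, array signal to noise ratio and number of snapshots. Finally, for fixed $\delta$ and $\varepsilon$ and at most exponential power, the interference need not be known. An exhaustive search recovers all but $\varepsilon N$ sensors of the shorter array from a number of snapshots that does not grow with $N$.

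## 1. Introduction

High-resolution direction finders such as MUSIC are often preceded by a prefilter, which passes an angular sector and rejects signals from elsewhere. A standard choice is a bank of Discrete Prolate Spheroidal Sequences (DPSS's) [2], [3]. Bassias and Chronopoulos [1] derived a resolution threshold for MUSIC after such a bank. They assumed that the prefilter retains the information about the sources in the sector, and that it preserves the angle between nearby steering vectors. Interference is a main reason for prefiltering, but it does not enter their calculation.

This leaves three questions. What information does the interference itself destroy? Does a DPSS bank retain what is left? Can what is left be extracted when the interference is unknown? We answer them for large uniform linear arrays and uncorrelated interferers.

Let $N_e$ be the output signal to interference plus noise ratio of the best beamformer, for a source of unit power in unit noise. Theorem 1 shows that this one number describes the array near the look direction. If the interferers are many beamwidths away, the array behaves like a clean array of $N_e$ sensors, whatever their number, positions and powers. A loss of gain therefore always comes with the same relative loss of aperture.

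Theorem 2 gives the smallest $N_e$ that interference of a given power can produce, and shows that a DPSS bank attains it. The bank is consequently minimax for all local decision problems at once (Corollary 1). The angle between steering vectors is not preserved when the gain falls, and this changes the threshold of [1] (Corollary 2).

Theorem 3 treats unknown interference. For a fixed guard band, it nearly attains the $N_e$ of the interference actually present, with a bounded number of snapshots and no signal-free training data.

Section 2 gives the model and definitions. Section 3 reviews past results and then proves the new ones. Section 4 evaluates the worst-case formula, and Section 5 concludes.

## 2. Model - Definitions

### 2.1 Signals, Interference and Noise

Let $j=\sqrt{-1}$. The steering vector $\boldsymbol a(\omega)$ has entries $e^{jl\omega}$, where $l=-(N-1)/2,\dots,(N-1)/2$ are the sensor positions. The $K$ snapshots are

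$$\boldsymbol x_k=\boldsymbol z_k+\boldsymbol i_k+\boldsymbol n_k,\qquad \boldsymbol z_k=\sum_{m=1}^M s_{mk}\,\boldsymbol a(\omega_m).\tag{1}$$

The amplitudes $s_{mk}$ and frequencies $\omega_m$ are unknown parameters. The vectors $\boldsymbol n_k$ and $\boldsymbol i_k$ are independent, zero mean and circular Gaussian, with covariances $\boldsymbol I$ and

$$\boldsymbol Q_\nu=\int\boldsymbol a(\omega)\boldsymbol a(\omega)^H\,d\nu(\omega).$$

Here $\nu$ is any finite positive measure on $\mathbb R/2\pi\mathbb Z$. Its mass is the interference to noise ratio per sensor. We put $\boldsymbol R_\nu=\boldsymbol I+\boldsymbol Q_\nu$.

We say that $\nu$ has *guard* $\delta\in(0,\pi]$ at $\omega_0$ if it vanishes on $(\omega_0-\delta,\omega_0+\delta)$. Throughout,

$$T=N\delta\ge64,\qquad h=\delta T^{-2/3},\qquad \eta=(T^{-1}\log N)^{1/3}.$$

Thus $1/N\le h\le\delta/16$ and $h^{-3}=N^2/\delta$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute unless stated otherwise.

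### 2.2 Banks of Discrete Prolate Spheroidal Sequences

For the sector $(-\beta,\beta)$, with $\beta=2\pi B$, the DPSS's are the orthonormal eigenvectors of

$$\boldsymbol C_B=\frac1{2\pi}\int_{-\beta}^{\beta}\boldsymbol a(\omega)\boldsymbol a(\omega)^Hd\omega .$$

Their eigenvalues $\lambda_k$ lie in $(0,1)$. We let $\boldsymbol W_\rho$ be the matrix whose columns are the DPSS's with $1-\lambda_k\le1/\rho$.

### 2.3 Effective Aperture Definition

A *pattern* is a function $f(\omega)=\boldsymbol w^H\boldsymbol a(\omega)$. With $d\mu=d\omega/2\pi+d\nu$, its output power is $\|f\|_\mu^2=\boldsymbol w^H\boldsymbol R_\nu\boldsymbol w$. The reproducing kernel of the patterns in $L^2(\mu)$ is

$$G(\omega,\omega')=\boldsymbol a(\bar\omega')^H\boldsymbol R_\nu^{-1}\boldsymbol a(\omega).$$

It is entire in both variables, and

$$G(\omega,\bar\omega)=\max_{\|f\|_\mu\le1}|f(\omega)|^2\le Ne^{N|\operatorname{Im}\omega|}.\tag{2}$$

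For real $x$ we define $N_e(x)=G(x,x)$. The *effective aperture* is $N_e=N_e(\omega_0)$, also written $N_e[\nu]$. A clean array of $L$ sensors has the kernel $D_L(\omega-\omega')$, where

$$D_L(t)=\frac{\sin(Lt/2)}{\sin(t/2)}.$$

We use this notation for all real $L\ge0$. For $|t|\le\pi$ we have $|\partial D_L/\partial L|\le\pi/2$.

## 3. Statistical Performance in Angular Sectors under Interference

### 3.1. Review of Past Results

Adapting Kaveh and Barabell [4], the authors of [1] obtain the approximate threshold

$$\xi_T=\frac{20(n-2)}{A_gK\Delta^4}\left[1+\sqrt{1+\frac{K\Delta^2}{5(n-2)}}\right],\qquad \Delta=\frac{N(\omega_1-\omega_2)}{2\sqrt3},\tag{3}$$

for two equal sources and $n$ beams with normalized gain $A_g$. Lee and Wengrovitz [5] optimize such a threshold over prefilters, and Anderson [6] studies when the Cramér–Rao bound is preserved. Out-of-sector rejection is a design goal in [7] and in the convolutional beamspace of [8]. These works study particular processors or given source models. Our results bound what any processor can do against an arbitrary $\nu$.

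For unknown interference, sample matrix inversion needs about $2N$ snapshots to come within 3 dB of the optimum [9]. Toeplitz structure is known to help [10], and Fisher information bounds for finite training are given in [11].

Mathematically, $G$ is a Christoffel–Darboux kernel. Its sine kernel limit for a fixed measure was proved under weak hypotheses by Lubinsky [12] and by Eichinger, Lukić and Simanek [13]. Bessonov [14] gives a rate in terms of an entropy of the measure, which is not uniformly small in our setting. Levin and Lubinsky [15] treat varying measures under hypotheses on the external field or on the Christoffel function. Theorem 1 needs a constant weight on one arc, but it assumes nothing elsewhere and is uniform over all such measures.

We borrow three ideas. The first is that orthogonal polynomials and their Cauchy transforms solve a common differential equation [16]. The second is the discretization of logarithmic potentials [17]. The third is a variance bound for linear statistics, as used by Breuer and Duits [18]. The main new step is Lemma 2, which bounds the differential equation independently of $\nu$.

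### 3.2. The Shortening Law

**Theorem 1.** *Let $\nu$ have guard $\delta$ at $\omega_0$. If the real numbers $x,x'$ are within $r\le h$ of $\omega_0$, then*

$$|G(x,x')-D_{N_e}(x-x')|\le \frac{C}{h^{3}}\Big(r+\min\{h,1/N_e\}\Big)^2\le 4CNT^{-1/3}.\tag{4}$$

When $r=O(1/N)$ and $N_e$ is comparable to $N$, the error is $O(N/T)$. Uncorrelatedness cannot be dropped, since every positive semidefinite matrix is the covariance of $N$ correlated interferers at any $N$ distinct frequencies.

In the proof we take $\omega_0=0$ and write $y=\operatorname{Im}\omega$ and $f^\#(\omega)=\overline{f(\bar\omega)}$. Let $\varphi_n$ be the orthonormal polynomials of $\mu$ on the unit circle, and let $\varphi_n^*(z)=z^n\overline{\varphi_n(1/\bar z)}$. They obey Szegő's recurrence [19, §1.5]

$$\binom{\varphi_{n+1}}{\varphi_{n+1}^*}=\frac1{\sqrt{1-|\alpha_n|^2}}\begin{pmatrix}z&-\bar\alpha_n\\-\alpha_nz&1\end{pmatrix}\binom{\varphi_n}{\varphi_n^*},\qquad|\alpha_n|<1.\tag{5}$$

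Put $E(\omega)=e^{-jN\omega/2}\varphi_N^*(e^{j\omega})$, and let $\boldsymbol\psi$ be the column $(E^\#,E)$. The Christoffel–Darboux formula [19, Theorem 2.2.7] reads

$$G(\omega,\omega')=\frac{\det[\boldsymbol\psi(\omega),\boldsymbol\psi(\omega')]}{2j\sin((\omega-\omega')/2)},\qquad G(\omega,\bar\omega)=\frac{|E|^2-|E^\#|^2}{2\sinh y}.\tag{6}$$

In particular, $\Theta=E^\#/E$ satisfies $|\Theta|<1$ for $y>0$.

**Lemma 1.** *There is a column $\boldsymbol\chi=(u,v)$, analytic on $\{y>0\}\cup\{|\operatorname{Re}\omega|<\delta\}$, such that $\det[\boldsymbol\chi,\boldsymbol\psi]=1$ and $|v|\le|u|$ for $y>0$. In the strip,*

$$\boldsymbol\psi=\boldsymbol\chi+\tilde{\boldsymbol\chi},\qquad\tilde{\boldsymbol\chi}=(v^\#,u^\#).\tag{7}$$

*Proof.* For $|z|<1$ set

$$p_n(z)=\int\frac{\zeta\varphi_n(\zeta)}{\zeta-z}\,d\mu(\zeta),\qquad q_n(z)=\int\frac{z\varphi_n^*(\zeta)}{\zeta-z}\,d\mu(\zeta).$$

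Since $\int\varphi_{n+1}d\mu=0$, the pair $(p_n,q_n)$ also obeys (5). Taking determinants gives $\varphi_n^*p_n-\varphi_nq_n=z^n$. The recurrence also gives

$$|p_{n+1}|^2-|q_{n+1}|^2=|zp_n|^2-|q_n|^2\le|p_n|^2-|q_n|^2.$$

By orthogonality, the Taylor series of $p_n$ and $q_n$ start at order at least $n$, and their coefficients are bounded uniformly in $n$. Thus $p_n,q_n\to0$, and so $|q_N|\le|p_N|$.

The Lebesgue part of $\mu$ contributes the polynomials $\varphi_N$ and $\varphi_N^*-\varphi_N^*(0)$ to $p_N$ and $q_N$. Both functions therefore continue analytically off the support of $\nu$. On the guard arc,

$$p_N+z^N\overline{q_N}=2\varphi_N-\varphi_N^*(0)z^N+\sum_{k=0}^{N-1}z^k\int\varphi_N\zeta^{-k}d\nu=\varphi_N,$$

because each integral is minus the $k$th coefficient of $\varphi_N$. Take $(u,v)=e^{-jN\omega/2}(p_N,q_N)(e^{j\omega})$. ∎

On $(-\delta,\delta)$ it follows that $|u|^2-|v|^2=1$, so $[\boldsymbol\chi,\tilde{\boldsymbol\chi}]\in SU(1,1)$. Let $\boldsymbol Z=[\boldsymbol\chi,\boldsymbol\psi]$ and $\boldsymbol X=\boldsymbol Z'\boldsymbol Z^{-1}$. Then

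$$\boldsymbol\psi'=\boldsymbol X\boldsymbol\psi,\qquad\boldsymbol\chi'=\boldsymbol X\boldsymbol\chi,\qquad\|\boldsymbol X(\bar\omega)\|=\|\boldsymbol X(\omega)\|.$$

Multiplying $\boldsymbol\psi$ and $\boldsymbol\chi$ by a constant $\boldsymbol F\in SU(1,1)$ preserves (6) and Lemma 1, and conjugates $\boldsymbol X$. We call this a change of gauge. The *basic gauge* is one with $\Theta(j\delta)=0$. In it, the Schwarz–Pick lemma gives

$$1-|\Theta(\omega)|\ge cy/\delta\qquad(|\omega|\le2\delta,\ y>0).\tag{8}$$

**Lemma 2.** *In the basic gauge, either $|E|\le1$ on $|\omega|\le\delta$, or*

$$\|\boldsymbol X\|\le CN,\qquad\|\boldsymbol X'\|\le CN/\delta\qquad(|\omega|\le\delta/8).\tag{9}$$

*Proof.* Insert (6) and (2) in the inequality $|G(\omega,-j\delta)|^2\le G(\omega,\bar\omega)G(j\delta,-j\delta)$. This gives

$$|E(\omega)|^2\le\frac{2|\sin((\omega+j\delta)/2)|^2}{\sinh\delta}\,G(\omega,\bar\omega)\le CTe^{N|y|}\qquad(|\omega|\le9\delta).\tag{10}$$

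Suppose that $|E(\omega_*)|>1$ for some $|\omega_*|\le\delta$. We use Landau's lemma [20, §3.9]. If $f$ is analytic and $|f|<e^A|f(\omega_*)|$, with $A>1$, on the disc of radius $R$ about $\omega_*$, then on the concentric disc of radius $R/4$

$$f'/f=\sum_t(\omega-t)^{-1}+O(A/R).$$

The sum is over the zeros within $R/2$ of $\omega_*$, and there are $O(A)$ of them by Jensen's formula. Apply this to $E$, with $R=8\delta$ and $A=CT$. Since $E$ has no zeros in $y>0$, we get $|E'/E|\le CT/y$ on the upper half of $|\omega|\le\delta$.

Let $S=v/u$. The identity $\det\boldsymbol Z=1$ gives

$$\boldsymbol Z=\boldsymbol Z_0\begin{pmatrix}1/E&0\\0&E\end{pmatrix},\qquad \boldsymbol Z_0=\begin{pmatrix}(1-S\Theta)^{-1}&\Theta\\S(1-S\Theta)^{-1}&1\end{pmatrix},\qquad\det\boldsymbol Z_0=1.$$

By $|S|\le1$ and (8), $\|\boldsymbol Z_0^{\pm1}\|\le C\delta/y$. Cauchy's estimate gives $\|\boldsymbol Z_0'\|\le C\delta/y^2$. Hence $\|\boldsymbol X\|\le CN(\delta/|y|)^3$ in the upper half disc, and by symmetry in the lower one.

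On the circle $|\omega|=\delta/2$ we have $|\omega^2-\delta^2/4|=\delta|y|$. The analytic matrix $(\omega^2-\delta^2/4)^3\boldsymbol X$ is therefore bounded there by $CN\delta^6$. The maximum principle and Cauchy's estimate give (9). ∎

We call the first alternative *degenerate*. In that case (6) and Cauchy's estimate give $N_e(x)\le C/\delta$ for $|x|\le\delta/2$.

Otherwise, put $\tau(x)=\sqrt{\max\{\det\boldsymbol X(x),0\}}$. This does not depend on the gauge, and by (9) the function $\tau^2$ has Lipschitz constant $Ch^{-3}$. Write $E=E_1-jE_2$, with $E_1,E_2$ real entire functions. In these coordinates $\boldsymbol X(x)$ is real and traceless, and the gauge group is $SL_2(\mathbb R)$.

Fix a large constant $C_1$ and a real point $|x_0|\le\delta/16$, and write $\tau=\tau(x_0)$. Two normal forms can be reached from the basic gauge.

* **(A)** If $\tau>0$, a change with $\|\boldsymbol F\|^2\le CN/\tau$ makes $\boldsymbol X(x_0)=\operatorname{diag}(j\tau,-j\tau)$.
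* **(B)** If $\tau\le C_1\Lambda$ with $0<\Lambda\le N$, a change with $\|\boldsymbol F\|^2\le CN/\Lambda$ makes $\boldsymbol X(x_0)=\operatorname{diag}(\lambda,-\lambda)+O(\Lambda)$ in real coordinates, for some $\lambda\ge0$.

To see this, rotate the real matrix until its diagonal vanishes and its other entries satisfy $|e_1|\ge|e_2|$. A diagonal change with $\|\boldsymbol F\|^2=t\ge1$ replaces them by $e_1/t$ and $e_2t$.

For (A), take $t=|e_1|/\tau$. This gives $\pm\operatorname{diag}(j\tau,-j\tau)$ in the original coordinates. The sign is $+$, because (6) gives $0<G(x_0,x_0)=\pm2\tau|E(x_0)|^2$.

For (B), take $t=\max\{1,|e_1|/\max(\Lambda,\sqrt{|e_1e_2|})\}$. The result is either $O(\Lambda)$ or symmetric, and a symmetric matrix is diagonalized by a rotation.

**Lemma 3.** *Assume (9). If $\tau\ge C_1/h$, then in gauge (A) we have $\|\boldsymbol\chi(x_0)\|\le C$ and $c\le|E(x_0)|\le C$, and for real $x,x'$ within $r\le h$ of $x_0$,*

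$$G(x,x')=D_{2\tau}(x-x')+O\big(h^{-3}(r+1/\tau)^2\big).\tag{11}$$

*If $\tau<C_1/h$, then $N_e(x_0)\le C/h$.*

*Proof.* In the first case use gauge (A), where $\|\boldsymbol X'\|\le C\vartheta$ with $\vartheta=1/(\tau h^3)$. The ratio $S$ satisfies

$$S'=X_{21}+(X_{22}-X_{11})S-X_{12}S^2.$$

Since $|S|\le1$, along $\omega=x_0+jy$ this gives $dS/dy=2\tau S+O(\vartheta y)$. Integrating over $0\le y\le h$,

$$|S(x_0)|\le e^{-2\tau h}+C\vartheta/\tau^2\le C(\tau h)^{-3}.$$

This is at most $1/2$ when $C_1$ is large. The relations $|u|^2-|v|^2=1$ and $E=\bar u+v$ at $x_0$ now give the stated bounds, and also $|E(x_0)|^2=1+O((\tau h)^{-3})$.

As $\vartheta r^2\le1$, Gronwall's inequality gives

$$\boldsymbol\psi(x)=\Big[\operatorname{diag}\big(e^{j\tau(x-x')},e^{-j\tau(x-x')}\big)+O(\vartheta r|x-x'|)\Big]\boldsymbol\psi(x').$$

It follows that $|E(x')|^2=1+O((\tau h)^{-3}+\vartheta r^2)$. By (6), it also follows that $G(x,x')=|E(x')|^2D_{2\tau}(x-x')+O(\vartheta r)$. This proves (11).

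In the second case use gauge (B) with $\Lambda=1/h$, and translate $x_0$ to $0$. Then $\boldsymbol X=\operatorname{diag}(\lambda,-\lambda)+O(1/h)$ on $[-h,h]$. Suppose that $|E_1(0)|\ge|E_2(0)|$. By Gronwall's inequality, $E_1(x)/E_1(0)\ge e^{\lambda x}/2$ on $[0,ch]$. Moreover, $E_1$ has no zero in $[-d,0]$, where $d=c/(\lambda+1/h)$.

Since $|\Theta|<1$, the real meromorphic function $m=E_2/E_1$ maps the upper half plane to itself. Its Herglotz representation gives

$$\frac{m(x)-m(0)}x=c_\infty+\sum_t\frac{c_t}{t(t-x)}\ge\frac d{d+x}\,m'(0)\qquad(0<x\le ch),$$

where $t$ runs over the zeros of $E_1$ and all coefficients are nonnegative. By (6),

$$G(x,0)=E_1(x)E_1(0)\frac{m(x)-m(0)}{\sin(x/2)}\ge\frac{e^{\lambda x}d}{2(d+x)}\,G(0,0)\ge c\,G(0,0).$$

The reproducing property now yields $G(0,0)=\int|G(x,0)|^2d\mu\ge ch\,G(0,0)^2$, as required. If $|E_2(0)|>|E_1(0)|$, use $-E_1/E_2$ and negative $x$. ∎

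In the nondegenerate case, Lemma 3 gives $N_e(x)=2\tau(x)+O(1/h)$. Hence, in both cases,

$$|N_e(x)-N_e(0)|\le CN\sqrt{|x|/\delta}+C/h\qquad(|x|\le\delta/16).\tag{12}$$

*Proof of Theorem 1.* If (9) holds and $\tau(0)\ge C_1/h$, then (11) with $r=0$ gives $N_e=2\tau+O(h^{-3}\tau^{-2})$. Replacing $2\tau$ by $N_e$ in (11) proves (4).

Otherwise (12) gives $N_e(x)\le C/h$ on $[-h,h]$. By Cauchy–Schwarz, both terms on the left of (4) are then $O(1/h)$, while $\min\{h,1/N_e\}\ge ch$. ∎

### 3.3. Worst-Case Aperture and the DPSS Prefilter

For $0\le b\le\beta$ define

$$\Gamma(b)=N\int_b^\beta\sqrt{\frac{\cos b-\cos t}{\cos t-\cos\beta}}\,dt.$$

This function decreases from $\Gamma(0)=2N\operatorname{artanh}\sin(\beta/2)$ to $\Gamma(\beta)=0$. Integrals of this kind occur in Slepian's asymptotics for the DPSS's [2].

Let $b$ solve $\Gamma(b)=\log\rho$, with $b=\beta$ if $\rho\le1$ and $b=0$ if $\log\rho\ge\Gamma(0)$. For $|\omega|<\beta$ set

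$$\gamma(\omega;\rho)=\sqrt{\frac{\max\{\cos\omega-\cos b,\,0\}}{\cos\omega-\cos\beta}}.\tag{13}$$

Call $\nu$ *admissible* if it vanishes on $(-\beta,\beta)$ and has mass at most $\rho$. Let $\nu_\rho$ be the measure $\rho\,d\omega/2\pi$ restricted to the outside of the sector. It is admissible.

**Theorem 2.** *Let $\beta\le\pi-1/N$, $\delta=\beta-|\omega_0|$ and $\gamma=\gamma(\omega_0;\rho)$.*

*(a) Every admissible $\nu$ has $N_e[\nu]\ge N\gamma-CN\eta$, and $N_e[\nu_\rho]\le N\gamma+CN\eta$.*

*(b) For real $x,x'$ within $h$ of $\omega_0$,*

$$\boldsymbol a(x')^H\boldsymbol W_\rho\boldsymbol W_\rho^H\boldsymbol a(x)=D_{N\gamma}(x-x')+O(N\eta).$$

The theorem is trivial if $\eta>1/4$, so we assume $\eta\le1/4$. We first show that $N_e$ can be read from the growth of patterns off the real axis.

**Lemma 4.** *Let $\nu$ have guard $\delta$ at $\omega_0$, and let $y_0=\delta\eta^2$. Then*

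$$\max\{\log G(\omega_0+jy_0,\omega_0-jy_0),\,0\}=N_ey_0+O(\log N).$$

*Proof.* Take $\omega_0=0$. Note that $N\eta y_0=\log N$ and $N\eta\ge1/h$. The degenerate case is immediate from (6). Otherwise, (6) and (8) give $G(jy_0,-jy_0)=N^{O(1)}\|\boldsymbol\psi(jy_0)\|^2$ in every gauge with $\|\boldsymbol F\|^2\le CN$.

If $\tau(0)\le C_1N\eta$, use gauge (B) with $\Lambda=N\eta$. Then $\boldsymbol X=\operatorname{diag}(\lambda,-\lambda)+O(N\eta)$ for $|\omega|\le y_0$. The leading term generates a unitary flow along the imaginary axis. With (10), this gives $\|\boldsymbol\psi(jy_0)\|\le N^C$. Also $N_ey_0=O(\log N)$.

If $\tau(0)>C_1N\eta$, use gauge (A). Since $|\Theta|\le1$, we have $E'/E=-j\tau+O(N\eta)$ between $0$ and $jy_0$. Thus $\log|E(jy_0)|=\tau y_0+O(\log N)$, and $N_e=2\tau+O(1/h)$. ∎

*Proof of Theorem 2.* (a) Increasing $\nu$ decreases $N_e$, and $0\le N_e\le N$. We may therefore assume $0\le\log\rho\le\Gamma(|\omega_0|)$, so that $|\omega_0|\le b$.

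For $y>0$ define

$$P(\omega)=N\sqrt{1-\kappa(\omega)},\qquad\kappa(\omega)=\frac{\cos b-\cos\beta}{\cos\omega-\cos\beta},\qquad V(\omega)=\frac12\operatorname{Im}\int_0^\omega P.$$

The radicand avoids $(-\infty,0]$, so the principal root is analytic and $\operatorname{Re}P>0$. At infinity $P=N+O(e^{-y})$, with a constant that may depend on $N$. Hence $V$ is $2\pi$-periodic and $V-Ny/2$ is bounded. On the real axis, $V=0$ on $[-b,b]$, $V=-\frac12\log\rho$ outside the sector, and $V\le0$ everywhere.

Extend $V$ evenly in $y$. It is then subharmonic, with Riesz measure $d\sigma=\operatorname{Re}P\,dx/2\pi$. This measure has mass $N$ per period and is carried by $[-b,b]$ and the outside arc. By Liouville's theorem,

$$V(\omega)=V_0+\int_{-\pi}^{\pi}\log|\sin((\omega-t)/2)|\,d\sigma(t)$$

for a constant $V_0$.

Between $\omega_0$ and $\omega_0+jy_0$ we have $\kappa=\kappa(\omega_0)+O(\eta^2)$, so $\operatorname{Re}P=N\gamma+O(N\eta)$. Therefore

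$$2V(\omega_0+jy_0)=N\gamma y_0+O(\log N).\tag{14}$$

For the lower bound, choose $t_l$ with $\sigma[-\pi,t_l]=l$, and consider the pattern

$$f(\omega)=e^{V_0}\prod_{l=1}^{N-1}\sin((\omega-t_l)/2).$$

The counting function of the $t_l$ differs from the distribution function of $\sigma$ by at most one. Integration by parts gives $\log|f|=V+O(\log N)$ for $N^{-3}\le y\le1$.

The points $\pm\beta$ are at least $2/N$ apart on the circle. So for $0<y\le1$ we have $|\cos\omega-\cos\beta|\ge cy/N$, and $|P|\le CN^{3/2}y^{-1/2}$. Thus, for real $x$,

$$|f(x)|\le|f(x+jN^{-3})|\le N^Ce^{V(x)}.$$

It follows that $\|f\|_\mu\le N^C$ for every admissible $\nu$. Now (2), (14) and Lemma 4 prove the lower bound.

For the upper bound we use the inequality

$$|f(t)|^2\le CN^3\int_{\beta\le|x|\le\pi}|f|^2dx\qquad(\beta\le|t|\le\pi),\tag{15}$$

valid for every pattern. Indeed, on a subarc of length $1/N$ with center $t_0$, the function $f$ equals $\cos^{N-1}((x-t_0)/2)$ times a polynomial of degree below $N$ in $\tan((x-t_0)/2)$. The cosine factor is comparable to one. Expansion in Legendre polynomials bounds the maximum of the squared polynomial by $N^2$ times its mean.

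Let $\nu=\nu_\rho$ and $\|f\|_\mu\le1$. By (2) and (15), $\log|f|-V\le C\log N$ on the support of $\sigma$. This periodic function is subharmonic elsewhere and tends to $-\infty$ as $|y|\to\infty$. The bound therefore holds everywhere. Again (2), (14) and Lemma 4 finish the proof.

(b) We first show that $\gamma$ is insensitive to polynomial changes of $\rho$. For $|\omega_0|<b<\beta$,

$$\frac{d\Gamma}{d\cos b}=\frac N2\int_b^\beta\frac{dt}{\sqrt{(\cos b-\cos t)(\cos t-\cos\beta)}}\ge\frac{\pi N}{2\max_{[|\omega_0|,\beta]}\sin t}\ge\frac{\pi T}{4(\cos\omega_0-\cos\beta)}.$$

The last step holds because a nonnegative concave function is at most twice its mean. Hence $\gamma^2$ is Lipschitz in $\log\rho$ with constant $4/(\pi T)$, and

$$\gamma(\omega_0;N\rho)=\gamma(\omega_0;\rho)+O(\eta).\tag{16}$$

The matrix $\boldsymbol R_{\nu_\rho}=\boldsymbol I+\rho(\boldsymbol I-\boldsymbol C_B)$ is diagonal in the DPSS basis. Comparing eigenvalues gives

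$$\boldsymbol R_{\nu_{N\rho}}^{-1}-N^{-1}\boldsymbol I\preceq\boldsymbol W_\rho\boldsymbol W_\rho^H\preceq(1+N^{-1})\boldsymbol R_{\nu_{\rho/N}}^{-1}.$$

By (a), (16) and Theorem 1, both outer matrices have the kernel $D_{N\gamma}+O(N\eta)$ within $h$ of $\omega_0$. The middle matrix minus the left one thus has a positive semidefinite kernel with diagonal $O(N\eta)$. Cauchy–Schwarz bounds its other values. ∎

### 3.4. Sufficiency and Resolution

Fix $M$, $K$ and $U$. The *local problem* is (1) with $N|\omega_m-\omega_0|\le U$ and $\sqrt N|s_{mk}|\le U$. Two sequences of observations are *equivalent*, in Le Cam's sense, if each can be simulated from the other with total variation error tending to zero uniformly in the parameters. The simulation may not use the parameters.

**Corollary 1.** *Consider the local problem.*

*(a) If $T\to\infty$ and $\nu$ is known, the data are equivalent to those of a clean array of $\lceil N_e\rceil$ sensors receiving the same sources.*

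*(b) In the setting of Theorem 2, let $\eta\to0$. The outputs of $\boldsymbol W_{\rho N^4}$ are equivalent to the data of a clean array of $\lceil N\gamma\rceil$ sensors. This holds uniformly over admissible $\nu$, with simulations that do not use $\nu$.*

*(c) In the setting of (b), take any loss with values in $[0,1]$ and any procedure on the raw data, even one that knows $\nu$. There is a procedure on the outputs of $\boldsymbol W_{\rho N^4}$ whose risk, at every parameter value and every admissible $\nu$, exceeds the risk of the given procedure under $\nu_\rho$ by at most $o(1)$.*

*Proof.* After whitening, the signals in (a) are bounded combinations of the vectors $N^{-1/2}\boldsymbol R_\nu^{-1/2}\boldsymbol a(\omega_0+t/N)$, $|t|\le U$, observed in white noise. These vectors are $\frac12$-Lipschitz in $t$, and so are their counterparts for the clean array.

By Theorem 1, the two Gram matrices on any fixed grid of $t$ differ by $o(1)$. So do their square roots. Append independent noise coordinates to make the dimensions equal. By polar decomposition, a unitary map then takes one family to within $o(1)$ of the other on the grid. Refining the grid slowly makes this uniform in $t$. The total variation distance between two Gaussian laws of identity covariance is at most the distance between their means. This proves (a).

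By (15), $\|\boldsymbol W_{\rho N^4}^H\boldsymbol a(t)\|^2\le C/(\rho N)$ outside the sector. The prefiltered interference thus has expected energy $O(1/N)$ and is negligible in total variation. The same argument, with Theorem 2(b) and (16), proves (b).

For (c), use the prefiltered data to simulate the clean array. Then use that array to simulate the raw data under $\nu_\rho$, which is possible by Theorem 2(a) and the argument for (a). Apply the given procedure to the result. ∎

Super-resolution involves nearly singular Gram matrices, for which an additive error is not enough. The approximation also holds in the relative sense.

**Corollary 2.** *Let $\mathcal G$ be the kernel $G$, with $T\to\infty$, or the kernel in Theorem 2(b), with $\eta\to0$. Let $L=\lceil\mathcal G(\omega_0,\omega_0)\rceil$, and suppose that $L/N$ stays bounded away from zero. For fixed $M$ and $U$,*

$$(1-o(1))\,[D_L(\omega_m-\omega_{m'})]\preceq[\mathcal G(\omega_m,\omega_{m'})]\preceq(1+o(1))\,[D_L(\omega_m-\omega_{m'})],$$

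*uniformly over $N|\omega_m-\omega_0|\le U$, with no minimum separation.*

*Proof.* Pass to a subsequence along which $L/N\to A>0$. The functions $N^{-1}\mathcal G(\omega_0+t/N,\omega_0+t'/N)$ are entire and locally uniformly bounded. For real arguments they converge to $\int_{-A/2}^{A/2}e^{jx(t-t')}dx$. By Montel's theorem, all their derivatives converge too. The same is true for $D_L$.

Change to the basis of divided differences in $t$. Both matrices then converge to one limit, uniformly over all configurations, including confluent ones. This limit is continuous on a compact set, and it is positive definite because exponential monomials are linearly independent. ∎

The comparison extends by limits to derivatives of steering vectors, and it passes to Schur complements. One such complement is the squared distance from the derivative of the $m$th steering vector to the span of all $M$ steering vectors. Its reciprocal governs the variance of MUSIC and the Cramér–Rao bound for uncorrelated sources at high signal to noise ratio [21]. For a tight cluster, divided differences show that it is asymptotically proportional to

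$$L^{2M+1}\prod_{m'\ne m}(\omega_m-\omega_{m'})^2.$$

A gain $\gamma$ therefore costs a factor $\gamma^{-(2M+1)}$.

Corollary 2 also shows that the angle between two prefiltered steering vectors is that of an array of about $A_gN$ sensors. In wide sectors, $\Delta$ in (3) should thus be replaced by $A_g\Delta$. The prefactor $A_g^{-1}$ becomes $A_g^{-5}$. The amended formula remains a first-order approximation, as (3) is.

### 3.5. Unknown Interference

The interference actually present may be far less harmful than the worst case of the same power. We now attain its own effective aperture without knowing it.

In this subsection $\omega_0=0$, the numbers $\delta$ and $\varepsilon\in(0,1)$ are fixed, constants may depend on them, and $N$ is large. Let $\ell=\lceil\sqrt N\rceil$. The *window* $\boldsymbol g_l$ places the weights $2^{-\ell}\binom{\ell}{i}$ on $\ell+1$ consecutive sensors centered at position $l$. Its pattern is

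$$g_l(\omega)=e^{jl\omega}\cos^\ell(\omega/2).$$

The windows form a short low-pass filter, with response $1-o(1)$ for $|\omega|=o(N^{-1/4})$.

**Theorem 3.** *There is $c=c(\delta,\varepsilon)>0$ such that, for large $N$ and $1\le K\le N$, a measure $\hat\nu$ can be computed from $\boldsymbol x_1,\dots,\boldsymbol x_K$ with the following property. Let $\nu$ have guard $\delta$ and mass at most $e^{cKN}$, and let $\|\boldsymbol z_k\|\le N$. With probability at least $1-2e^{-N}$, we have $|N_e[\hat\nu]-N_e[\nu]|\le\varepsilon N$ and*

$$\big|\boldsymbol g_l^H\boldsymbol R_{\hat\nu}^{-1}\boldsymbol x_k-\boldsymbol g_l^H(\boldsymbol z_k+\boldsymbol n_k)\big|\le e^{-c\sqrt N}\tag{17}$$

*for every $k$ and every window with $2|l|\le N_e[\nu]-\varepsilon N$.*

Thus the low-pass filtered clean data are recovered on the central $N_e-\varepsilon N$ sensors. For power $e^{AN}$ with $A$ fixed, $K=\lceil A/c\rceil$ snapshots suffice, however many interferers there are. By Corollary 1(a), even knowledge of $\nu$ gives no more than $N_e$ sensors in the local problem.

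**Lemma 5.** *If $\nu$ has guard $\delta$ and $2|l|\le N_e[\nu]-\varepsilon N$, there is a pattern $f$ with*

$$\frac1{2\pi}\int_{-\pi}^\pi|f-g_l|^2d\omega+\int|f|^2d\nu\le e^{-c\sqrt N}.$$

*Proof.* Since $N_e\ge\varepsilon N$, (9) holds and $2\tau(0)=N_e+o(N)$. Use gauge (A) at $0$. Choose a small fixed $r$ so that $\|\boldsymbol X(\omega)-\boldsymbol X(0)\|\le\varepsilon N/100$ for $|\omega|\le3r$, and $\tau(x)\ge\varepsilon N/4$ on $[-2r,2r]$. All the gauges (A) on this interval have bounded norm. By Lemma 3, $\boldsymbol\chi$ and $\boldsymbol\psi$ are bounded there.

Since $u'/u=X_{11}+X_{12}S$ and $|S|\le1$, we obtain

$$\|\boldsymbol\chi(t)e^{\pm jlt}\|\le Ce^{-\varepsilon N\operatorname{Im}t/4}\qquad(|\operatorname{Re}t|\le2r,\ 0\le\operatorname{Im}t\le r).$$

Let $\mathcal C_+$ consist of the upper three sides of this rectangle, and let $\mathcal C_-$ be its reflection. On the vertical sides, $|\cos(t/2)|^2\le(\cos2r+\cosh r)/2<1$. On the top side, $|\cos(t/2)|^\ell\le e^{C\ell}$. Hence $\boldsymbol\chi g_l$ is $O(e^{-c\sqrt N})$ on $\mathcal C_+$, and so is $\tilde{\boldsymbol\chi}g_l$ on $\mathcal C_-$.

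Let $g$ equal $g_l$ on $[-2r,2r]$ and zero elsewhere. Its projection onto the patterns in $L^2(\mu)$ is

$$f(x)=\frac1{2\pi}\int_{-2r}^{2r}G(x,t)g_l(t)\,dt.$$

For $|x|\le r$, move the path to $\mathcal C_-$ and split $\boldsymbol\psi(t)$ in (6) according to (7). Then move the part containing $\boldsymbol\chi$ to $\mathcal C_+$. Since $\det[\boldsymbol\chi,\boldsymbol\psi]=1$, the pole at $t=x$ contributes exactly $g_l(x)$. Thus $f=g_l+O(e^{-c\sqrt N})$ on $[-r,r]$.

For $r\le|x|\le\pi$ we have $|g_l(x)|\le e^{-c\sqrt N}$. Therefore $\|g-f\|_\mu^2=\langle g-f,g\rangle_\mu=O(e^{-c\sqrt N})$. Since $g$ vanishes on the support of $\nu$, the lemma follows. ∎

**Lemma 6.** *There is $c_0>0$ such that, if $\nu\le\nu'$ both have guard $\delta$ and $\log(\det\boldsymbol R_{\nu'}/\det\boldsymbol R_\nu)\le c_0N^2$, then $0\le N_e[\nu]-N_e[\nu']\le\varepsilon N$.*

*Proof.* Let $\theta(x)=\max\{1-|x|/r,0\}$, with $r\le\delta/16$. Put $d\mu_t=e^{t\theta}d\mu$ and

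$$J_\nu(t)=\log\det\int\boldsymbol a\boldsymbol a^Hd\mu_t.$$

If $G_t$ is the kernel of $\mu_t$, differentiation gives

$$J_\nu'(0)=\frac1{2\pi}\int\theta(x)N_e(x)\,dx,\qquad J_\nu''(t)=\frac12\iint(\theta(x)-\theta(x'))^2|G_t(x,x')|^2d\mu_td\mu_t.$$

The commutator of multiplication by $e^{jx}$ with the projection onto the patterns consists of two blocks, each of rank and norm at most one. Its squared Hilbert–Schmidt norm, which is $\iint|e^{jx}-e^{jx'}|^2|G_t|^2d\mu_td\mu_t$, is therefore at most $2$. So $0\le J''\le C/r^2$ for both measures.

Since $J_\nu\le J_{\nu'}$, we obtain for every $t>0$

$$J_\nu(0)+tJ_\nu'(0)\le J_{\nu'}(0)+tJ_{\nu'}'(0)+Ct^2/r^2.$$

Optimizing over $t$ gives $J_\nu'(0)-J_{\nu'}'(0)\le C\sqrt{c_0}N/r$. By (12),

$$N_e[\nu]-N_e[\nu']\le C\sqrt{c_0}\,N/r^2+CN\sqrt{r/\delta}+C/h.$$

Choose $r$ small, and then $c_0$ small. ∎

*Proof of Theorem 3.* Put $\rho=e^{cKN}$. The Hermitian Toeplitz matrix $\boldsymbol Q_\nu$ is determined by $N$ entries of modulus at most $\rho$. Hence there is a set $\mathcal N$ of measures with guard $\delta$, with $\log|\mathcal N|\le CN\log(\rho N)$, whose matrices approximate every possible $\boldsymbol Q_\nu$ within $1/2$ in operator norm.

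Call $\nu'\in\mathcal N$ *feasible* if

$$\sum_{k=1}^K\boldsymbol x_k^H\boldsymbol R_{\nu'}^{-1}\boldsymbol x_k\le KN^3.$$

Let $\hat\nu$ be a feasible measure that minimizes $\det\boldsymbol R_{\nu'}$, or zero if there is none.

Write $\boldsymbol i_k=\boldsymbol Q_\nu^{1/2}\boldsymbol\zeta_k$, with $\boldsymbol\zeta_k$ standard Gaussian. With probability at least $1-e^{-N}$,

$$\sum_k(\|\boldsymbol\zeta_k\|^2+\|\boldsymbol n_k\|^2)\le5KN.$$

We also have $\boldsymbol x_k^H\boldsymbol R_\nu^{-1}\boldsymbol x_k\le\|\boldsymbol z_k+\boldsymbol n_k\|^2+\|\boldsymbol\zeta_k\|^2$. The element of $\mathcal N$ that approximates $\nu$ has its matrix $\boldsymbol R$ between $\boldsymbol R_\nu/2$ and $2\boldsymbol R_\nu$, so it is feasible on this event. Therefore $\det\boldsymbol R_{\hat\nu}\le2^N\det\boldsymbol R_\nu$.

Now fix $\nu'\in\mathcal N$, and apply Markov's inequality to $\exp(-N^{-2}\sum_k\boldsymbol x_k^H\boldsymbol R_{\nu'}^{-1}\boldsymbol x_k)$. The means $\boldsymbol z_k$ only decrease its expectation. We get

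$$\Pr(\nu'\text{ feasible})\le e^{KN}\det(\boldsymbol I+N^{-2}\boldsymbol R_{\nu'}^{-1}\boldsymbol R_\nu)^{-K}\le\left[\frac{(eN^2)^N\det\boldsymbol R_{\nu'}}{\det(\boldsymbol R_\nu+\boldsymbol R_{\nu'})}\right]^K.$$

Take a union bound over $\mathcal N$, and note that $\boldsymbol R_{\nu+\hat\nu}\preceq\boldsymbol R_\nu+\boldsymbol R_{\hat\nu}$. Outside a second event of probability at most $e^{-N}$,

$$\log\frac{\det\boldsymbol R_{\nu+\hat\nu}}{\det\boldsymbol R_{\hat\nu}}\le N\log(eN^2)+\frac{\log|\mathcal N|+N}K\le CN\log N+CcN^2.$$

A bound of the same form holds with $\boldsymbol R_\nu$ in the denominator. For small $c$, Lemma 6 with $\varepsilon/2$ shows that both $N_e[\nu]$ and $N_e[\hat\nu]$ are within $\varepsilon N/2$ of $N_e[\nu+\hat\nu]$. This proves the first assertion.

For each window in (17), Lemma 5 now applies to $\nu+\hat\nu$ with $\varepsilon/2$. It gives a weight vector $\boldsymbol w$ with

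$$\|\boldsymbol w-\boldsymbol g_l\|^2+\boldsymbol w^H(\boldsymbol Q_\nu+\boldsymbol Q_{\hat\nu})\boldsymbol w\le e^{-c'\sqrt N}.$$

Let $\boldsymbol e_k=\boldsymbol R_{\hat\nu}^{-1}\boldsymbol x_k$. Feasibility gives $\|\boldsymbol e_k\|^2+\|\boldsymbol Q_{\hat\nu}^{1/2}\boldsymbol e_k\|^2\le N^4$. The error vector has two expressions,

$$\boldsymbol d_k=\boldsymbol e_k-\boldsymbol z_k-\boldsymbol n_k=\boldsymbol Q_\nu^{1/2}\boldsymbol\zeta_k-\boldsymbol Q_{\hat\nu}\boldsymbol e_k.$$

The first bounds $|(\boldsymbol g_l-\boldsymbol w)^H\boldsymbol d_k|$ and the second bounds $|\boldsymbol w^H\boldsymbol d_k|$, each by $CN^2e^{-c'\sqrt N/2}$. Taking $c<c'/2$ proves (17). ∎

## 4. Numerical Results

We evaluate (13) at the center of a sector with $\beta$ small and $N\beta$ large. In this limit $\gamma=b/\beta$ and

$$\frac{\log\rho}{N\beta}=\mathsf E(1-\gamma^2)-\gamma^2\,\mathsf K(1-\gamma^2),$$

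where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals as functions of their parameter. Table 1 gives the interference level per beamwidth of sector half-width, together with the losses $\gamma^{-1}$, $\gamma^{-3}$ and $\gamma^{-5}$ found in Section 3.4. These are values of the limiting formula, not simulations.

TABLE 1. Worst-Case Aperture and Losses at the Sector Center

| $10\log_{10}\rho/(NB)$ (dB) | $\gamma$ | Gain loss (dB) | Variance loss, one source (dB) | Variance loss, close pair (dB) |
|---|---|---|---|---|
| 2.2 | 0.949 | 0.2 | 0.7 | 1.1 |
| 5.5 | 0.866 | 0.6 | 1.9 | 3.1 |
| 11.6 | 0.707 | 1.5 | 4.5 | 7.5 |
| 18.3 | 0.500 | 3.0 | 9.0 | 15.1 |
| 23.1 | 0.316 | 5.0 | 15.0 | 25.0 |

A gain loss of 3 dB thus comes with a loss of 15 dB for a close pair. The limiting aperture vanishes at 27.3 dB per beamwidth.

## 5. Conclusions

Uncorrelated interference that is many beamwidths away affects a uniform linear array, near the look direction, through a single number: the length of an equivalent clean array. Formula (13) gives its worst-case value. A DPSS bank attains that value when its size is set by the interference power, and it is then asymptotically minimax in the local problem. For a fixed guard band and at most exponential power, nearly all the aperture left by the actual interference can be recovered from a bounded number of snapshots.

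The constants were not optimized, so the theorems give no numerical guarantee for arrays as small as those simulated in [1]. The estimator of Theorem 3 searches an exponentially large set. Whether an efficient algorithm can do the same remains open.

## References

[1] A. Bassias and A. Chronopoulos, "Statistical performance analysis of the MUSIC algorithm in angular sectors," arXiv, January 2016.

[2] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, 1978.

[3] P. Forster and G. Vezzosi, "Application of spheroidal sequences to array processing," *Proc. ICASSP*, 1987.

[4] M. Kaveh and A. J. Barabell, "The statistical performance of the MUSIC and the minimum-norm algorithms in resolving plane waves in noise," *IEEE Trans. ASSP*, vol. 34, 1986.

[5] H. B. Lee and M. S. Wengrovitz, "Resolution threshold of beamspace MUSIC for two closely spaced emitters," *IEEE Trans. ASSP*, vol. 38, 1990.

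[6] S. Anderson, "On optimal dimension reduction for sensor array signal processing," *Signal Processing*, vol. 30, 1993.

[7] A. Hassanien, S. Abd Elkader, A. B. Gershman and K. M. Wong, "Convex optimization based beam-space preprocessing with improved robustness against out-of-sector sources," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[8] P.-C. Chen and P. P. Vaidyanathan, "Convolutional beamspace for linear arrays," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[9] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[10] D. R. Fuhrmann, "Application of Toeplitz covariance estimation to adaptive beamforming and detection," *IEEE Trans. Signal Process.*, vol. 39, 1991.

[11] Z. Cheng, S. Chen and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136.

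[12] D. S. Lubinsky, "A new approach to universality limits involving orthogonal polynomials," *Ann. of Math.*, vol. 170, 2009.

[13] B. Eichinger, M. Lukić and B. Simanek, "An approach to universality using Weyl m-functions," arXiv:2108.01629.

[14] R. Bessonov, "On rate of convergence for universality limits," arXiv:2306.13722.

[15] E. Levin and D. S. Lubinsky, "Universality limits in the bulk for varying measures," *Adv. Math.*, vol. 219, 2008.

[16] A. S. Fokas, A. R. Its and A. V. Kitaev, "The isomonodromy approach to matrix models in 2D quantum gravity," *Comm. Math. Phys.*, vol. 147, 1992.

[17] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[18] J. Breuer and M. Duits, "The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles," arXiv:1301.2061.

[19] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, AMS, 2005.

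[20] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford, 1986.

[21] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramér–Rao bound," *IEEE Trans. ASSP*, vol. 37, 1989.
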